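# How many Euclidean balls can be hit in polynomial time?

Claude

*Autonomous unpublished manuscript*

We determine the approximability of the following problem: given a collection of balls in a Euclidean space whose dimension is part of the input, find a point that lies in as many of them as possible. The point may be chosen anywhere in the space or, equivalently, in a box containing the centers. Let $\beta(\alpha)=\Phi(-\sqrt{(1-\alpha)/\alpha})$, where $\Phi$ is the standard normal distribution function. For every fixed $\varepsilon>0$, we give a deterministic polynomial algorithm which hits a fraction $\beta(\alpha)-\varepsilon$ of the balls whenever a fraction $\alpha$ can be hit. For every fixed $\alpha\in(0,1)$ and $\varepsilon>0$, we prove that it is NP-hard to guarantee more than $\beta(\alpha)+\varepsilon$, even for congruent balls. In particular, the problem has no constant-factor approximation unless P = NP.

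## 1. Introduction

This paper deals with the *maximum covering* problem: given $n$ weighted balls in $\mathbb{R}^d$, find a point such that the balls containing it have the largest possible total weight.

The problem is the geometric form of *product positioning*. The coordinates are product attributes, each center is the ideal product of a customer group, and each radius is the distance from this ideal to the nearest existing product. The weight covered by a point is then the market share of a new product placed there. Crama, Hansen and Jaumard [8] and Crama and Ibaraki [9] showed that the problem is NP-hard in general and polynomial for fixed $d$. Cleveland et al. [7] recently proved NP-hardness with a single existing product. These results leave open how much of the market an efficient algorithm can secure when the attributes are numerous.

Some partial answers are known. Ben-David et al. [5] ruled out approximation within a certain constant factor, and gave polynomial algorithms when a margin of error is allowed around the boundaries. For systems of linear inequalities, it is NP-hard to satisfy a fraction $1/2+\varepsilon$ when a fraction $1-\varepsilon$ is satisfiable [12, 15]. This carries over to balls, since a half-space can be replaced by a very large ball inside it. To our knowledge, constant-factor approximation had not been excluded. Nor was any algorithm known to secure a positive share depending only on the optimal share, without enlarging the balls.

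We show that, when the optimal share is $\alpha\in(0,1)$ and the position of the point is unconstrained, the threshold between polynomial time and NP-hardness is

$$\beta(\alpha)=\Phi\left(-\sqrt{\frac{1-\alpha}{\alpha}}\right).$$

For instance, optimal shares of 90%, 50% and 20% give thresholds of about 36.9%, 15.9% and 2.3%.

The formula has a simple meaning. By Cantelli's inequality, a random variable with mean 0 and variance 1 reaches a level $\theta>0$ with probability at most $\alpha=1/(1+\theta^2)$, and this bound is attained. A normal variable reaches that level with probability $\beta(\alpha)$. Thus an efficient algorithm can exploit two moments of the optimal solution and, in the worst case, nothing more.

The hardness proof rests on a result of independent interest. It is NP-hard to tell whether a finite set of vectors has a one-dimensional projection close to a prescribed standardized distribution, or whether all its projections have at most normal tails, up to a fixed additive error. Related questions were known to be hard for statistical query algorithms [11], under the small-set expansion hypothesis [4, 18], and under the exponential time hypothesis [4, 17].

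The closest NP-hardness proofs are those of Guruswami et al. [16] and Briët et al. [6]. They produce mixtures of normal variables in which only the *average* variance is controlled. This would not suffice here, since a few large variances create a heavy tail. Our construction controls almost all the variances, by sampling groups of players at many different scales.

Section 2 contains the definitions, and section 3 proves the hardness results. In section 4, we study a concave relaxation of the problem. In section 5, we turn it into an algorithm that matches the hardness bound.

## 2. Definitions and statement of the problem

An instance consists of balls $B_1,\dots,B_n$ in $\mathbb{R}^d$, with rational centers $c_i$, rational radii $r_i>0$, and rational weights $w_i\ge0$ summing to 1. Let

$$f(x)=\sum_{i:\ \|x-c_i\|\le r_i}w_i,\qquad f^\circ(x)=\sum_{i:\ \|x-c_i\|<r_i}w_i .$$

Following [9], we call MAX-CLOSED and MAX-OPEN the problems of maximizing $f$ and $f^\circ$. Our statements cover both.

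The point $x$ ranges over $\mathbb{R}^d$, as in [8]. Nothing changes if it is confined to a box containing the centers, because projection onto such a box increases no distance $\|x-c_i\|$. Other boxes are discussed in section 6.

We set $\beta(1)=1/2$, and $\beta(\alpha)=0$ for $\alpha\le0$.

**Lemma 1.** The function $\beta$ is continuous, increasing and convex on $[0,1]$.

**Proof.** Only convexity needs an argument. Write $\alpha=1/(1+\theta^2)$ with $\theta>0$. Then

$$\beta'(\alpha)=\Phi'(\theta)\,\frac{(1+\theta^2)^2}{2\theta}.$$

The logarithmic derivative of this expression with respect to $\theta$ is

$$-\theta+\frac{4\theta}{1+\theta^2}-\frac1\theta=-\frac{(\theta^2-1)^2}{\theta(1+\theta^2)}\le0 .$$

Since $\theta$ decreases as $\alpha$ increases, $\beta'$ is nondecreasing. □

Throughout, $\xi$ denotes a standard normal variable. The *Lévy distance* $\Lambda(X,X')$ between two random variables is the least $\eta\ge0$ such that, for all $t$,

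$$\Pr(X>t+\eta)\le\Pr(X'>t)+\eta\quad\text{and}\quad\Pr(X'>t+\eta)\le\Pr(X>t)+\eta .$$

It metrizes convergence in distribution.

**Lemma 2.** For every $\eta>0$, there is an integer $k$ with the following property. If $0\le\sigma\le1$ and $|\mathbb{E}Z^p-\mathbb{E}(\sigma\xi)^p|\le1/k$ for $p=1,\dots,k$, then $\Lambda(Z,\sigma\xi)\le\eta$.

**Proof.** Otherwise, take a counterexample $(Z_k,\sigma_k)$ for each $k$, and pass to a subsequence on which $\sigma_k\to\sigma$. By the method of moments, both $Z_k$ and $\sigma_k\xi$ converge in distribution to $\sigma\xi$. This is a contradiction. □

## 3. NP-hardness results

A *game* consists of a bipartite graph with edge set $E$, a finite alphabet $A$ and, for each edge, a set of winning pairs in $A\times A$. The vertices are called *questions*. A strategy assigns a letter to each question, and the *value* of the game is the largest fraction of edges won by a strategy. We use the PCP theorem [3] and the parallel repetition theorem [21] in the following standard form.

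**Fact.** For every $\delta>0$, there is an alphabet $A$ such that it is NP-hard to distinguish games over $A$ of value 1 from games over $A$ of value at most $\delta$.

We first associate a Euclidean space with a game. Let $D,\ell,L$ be positive integers with $2D\le\ell\le L$. Consider $L$ players, every two of whom play an independent copy of the game. That is, for each pair $a<b$, we draw a uniformly random edge, and give its left end to $a$ and its right end to $b$. Let $q$ denote the outcome of all these draws.

Each player thus receives $L-1$ questions. An *answer* $s_a$ of player $a$ is a list of $L-1$ letters, one for each other player. For a set $T$ of players, let $q_T$ be the questions received by the members of $T$. A tuple of answers $s_T=(s_a)_{a\in T}$ is *accepted* for $q_T$ if every pair inside $T$ wins its copy of the game.

An *array* $x$ consists of real numbers $x_T(q_T,s_T)$, for $1\le|T|\le D$ and all possible $q_T$ and $s_T$, subject to

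$$x_T(q_T,s_T)=0\quad\text{unless } s_T \text{ is accepted for } q_T .$$

The vector $x_T(q_T,\cdot)$ is called a *block*. Its Euclidean norm, a function of $q_T$, is denoted by $|x_T|$. The arrays form a Euclidean space under the norm

$$\|x\|^2=\sum_{1\le|T|\le D}\binom{L}{|T|}^{-1}\mathbb{E}_q|x_T|^2 .$$

Next, we define a random linear form on this space. Draw $q$, a uniformly random set $S$ of $\ell$ players, and a uniformly random sign $G_a(s_a)$ for every player $a$ and every answer $s_a$, all independently. Let

$$Z_T=\sum_{s_T}x_T(q_T,s_T)\prod_{a\in T}G_a(s_a),\qquad Z^\ell(x)=\sum_{T\subseteq S,\ 1\le|T|\le D}\binom{\ell}{|T|}^{-1/2}Z_T .$$

Distinct products of signs are orthonormal, so

$$\mathbb{E}\,Z^\ell(x)^2=\|x\|^2. \tag{1}$$

A winning strategy allows this form to imitate any standardized distribution.

**Lemma 3.** Let $X$ have mean 0 and variance 1, and let $\eta>0$. There are integers $D$ and $\ell_0\ge2D$ such that, for $\ell_0\le L$ and every game of value 1, some array $x$ with $\|x\|\le1$ satisfies $\Lambda(Z^\ell(x),X)\le\eta$ for all $\ell_0\le\ell\le L$.

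**Proof.** The variable $X$ is distributed as a function of $\xi$. Expand this function in orthonormal Hermite polynomials as $\sum_{k\ge1}\kappa_kh_k$, where $\sum\kappa_k^2=1$. Choose $D$ so that $P=\sum_{k=1}^D\kappa_kh_k$ satisfies $\Lambda(P(\xi),X)\le\eta/2$.

Let $s_a^*$ be the answer prescribed to player $a$ by a winning strategy. Set $x_T(q_T,s_T)=\kappa_{|T|}$ if $s_T=s_T^*$, and 0 otherwise. This is an array of norm at most 1.

The signs $g_a=G_a(s_a^*)$, $a\in S$, are independent and uniform. We have $Z^\ell(x)=\sum_{k=1}^D\kappa_kH_k$, where $H_k$ is the $k$th elementary symmetric polynomial in these signs, divided by $\binom{\ell}{k}^{1/2}$. From $g_a^2=1$, we obtain

$$H_1H_k=\sqrt{\frac{(k+1)(\ell-k)}{\ell}}\,H_{k+1}+\sqrt{\frac{k(\ell-k+1)}{\ell}}\,H_{k-1}.$$

As $\ell\to\infty$, this becomes the recurrence of the Hermite polynomials. Hence $H_k$ is a polynomial in $H_1$ whose coefficients tend to those of $h_k$. By the central limit theorem, $Z^\ell(x)$ tends to $P(\xi)$ in distribution. Its distribution depends neither on $L$ nor on the game, so a suitable $\ell_0$ exists. □

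When the value of the game is small, arrays with bounded blocks yield only nearly normal variables. The organization of the next computation is familiar from central limit theorems for multilinear forms (see de Jong [10]).

**Lemma 4.** Suppose that the game has value at most $\delta$, and that all blocks of $x$ have norm at most $M$. Then, for every positive integer $p$,

$$\mathbb{E}\,Z^\ell(x)^p=\|x\|^p\,\mathbb{E}\xi^p+O(\ell^{-1/2}+\delta^{1/2}),$$

where the implied constant depends only on $p$, $D$ and $M$.

**Proof.** For fixed $S$, expand the $p$th power as a sum over tuples $(T_1,\dots,T_p)$. With $m=\sum_h|T_h|$, the product $\prod_hZ_{T_h}$ has coefficient $O(\ell^{-m/2})$.

If some player occurs in exactly one of the sets, the product has mean zero. Suppose next that every player who occurs does so at least twice, and that someone occurs at least three times. For a given $m$, there are $O(\ell^{(m-1)/2})$ such tuples. Given $q$, each $Z_T$ is a polynomial of degree at most $D$ in independent signs, with $L_2$-norm at most $M$. By the hypercontractive inequality [20, theorem 9.21], its $L_p$-norm is at most $p^{D/2}M$. Hölder's inequality therefore shows that these tuples contribute $O(\ell^{-1/2})$.

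In the remaining tuples, every player who occurs does so exactly twice. Their coefficients sum to $O(1)$, and averaging over the signs gives

$$\mathbb{E}_G\prod_hZ_{T_h}=\sum_s\prod_hx_{T_h}(q_{T_h},s_{T_h}), \tag{2}$$

where $s$ ranges over the answers of the players who occur. A sum of this form, in which every index appears in exactly two factors, is at most the product of the Euclidean norms of the factors in absolute value. This follows by applying the Cauchy–Schwarz inequality to one index at a time. We distinguish two cases.

*Case 1: some set contains two players whose second occurrences are in different members of the tuple.* Say that $a\in T_1\cap T_2$ and $b\in T_1\cap T_3$. Then $b\notin T_2$ and $a\notin T_3$.

Split the sum (2) according to the letters $i$ and $j$ that $a$ and $b$ use in their common copy of the game. Let $x_1^{ij}$, $x_2^i$ and $x_3^j$ be the corresponding parts of the first three blocks. By the definition of an array, $x_1^{ij}=0$ unless $(i,j)$ wins. Thus the absolute value of (2) is at most

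$$M^{p-3}\sum_{(i,j)\text{ wins}}|x_1^{ij}|\,|x_2^i|\,|x_3^j|\ \le\ M^{p-2}\Bigg(\sum_{(i,j)\text{ wins}}|x_2^i|^2\,|x_3^j|^2\Bigg)^{1/2}.$$

Fix the edges drawn for all pairs other than $\{a,b\}$. The numbers $|x_2^i|^2/M^2$ sum to at most 1. Since $b\notin T_2$, they depend only on the question that $a$ receives in the remaining copy. Likewise, the numbers $|x_3^j|^2/M^2$ sum to at most 1 and depend only on the question of $b$.

Completing these numbers to probability distributions gives a randomized strategy, which wins with probability at most $\delta$. Hence the last sum has mean at most $M^4\delta$, and the absolute value of (2) has mean at most $M^p\delta^{1/2}$. Altogether, case 1 contributes $O(\delta^{1/2})$.

*Case 2: the sets are equal in pairs, and sets from different pairs are disjoint.* This is the only other possibility, and it requires $p$ to be even. Let

$$V=\sum_{k=1}^DV_k,\qquad V_k=\binom{\ell}{k}^{-1}\sum_{T\subseteq S,\ |T|=k}|x_T|^2 .$$

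There are $\mathbb{E}\xi^p$ ways of pairing $p$ indices, and dropping the disjointness requirement changes the total by $O(1/\ell)$. So, averaged over $S$ and $q$, case 2 contributes

$$\mathbb{E}\xi^p\cdot\mathbb{E}V^{p/2}+O(1/\ell).$$

Now $0\le V\le DM^2$ and $\mathbb{E}V=\|x\|^2$. Taylor's formula gives $\mathbb{E}V^{p/2}=\|x\|^p+O(\operatorname{Var}V)$. It remains to prove that $\operatorname{Var}V_k=O(\ell^{-1/2})$ for each $k$.

Write $F_T=|x_T|^2$, and let $(T,T')$ be a uniformly random pair of disjoint $k$-sets of players. Two independent random $k$-subsets of $S$, or of the set of all players, intersect with probability $O(1/\ell)$. Therefore

$$\operatorname{Var}V_k=\mathbb{E}_{T,T'}\operatorname{Cov}_q(F_T,F_{T'})+O(1/\ell).$$

The only draws on which both $F_T$ and $F_{T'}$ depend are those for pairs with one player in $T$ and the other in $T'$. Let $F_{T,T'}$ be the conditional expectation of $F_T-\mathbb{E}_qF_T$ given these draws. Then

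$$|\operatorname{Cov}_q(F_T,F_{T'})|\le M^2\,(\mathbb{E}_qF_{T,T'}^2)^{1/2}.$$

Fix $T$, and take $\lfloor L/k\rfloor-1$ pairwise disjoint choices of $T'$. They involve disjoint families of draws. The corresponding $F_{T,T'}$ are thus projections of $F_T$ onto mutually orthogonal subspaces, and their squared norms sum to at most $M^4$. Averaging over all such choices gives $\mathbb{E}_{T'}\mathbb{E}_qF_{T,T'}^2=O(1/L)$. The mean covariance is therefore $O(L^{-1/2})$, as required. □

An arbitrary array may have large blocks. We handle them by choosing $\ell$ at random among widely separated values.

**Theorem 1.** Fix a random variable $X$ with mean 0 and variance 1, and fix $\eta>0$. Given rational vectors $u_1,\dots,u_N$ of polynomially bounded norm, let $u$ be one of them chosen uniformly at random. It is NP-hard to distinguish between the following cases.

(Y) Some $x$ with $\|x\|\le1$ satisfies $\Lambda(u\cdot x,X)\le\eta$.

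(N) Every $x$ with $\|x\|\le1$ satisfies $\Pr(u\cdot x>t+\eta)\le\Phi(-t)+\eta$ for all $t\ge0$.

**Proof.** We prove the statement with $4\eta$ in place of $\eta$. Take $D$ and $\ell_0$ from lemma 3, and let $J=\lceil\eta^{-4}\rceil$ and $M_1=1$. For $j=1,\dots,J$ in turn, make the following two choices.

First, by lemmas 2 and 4, choose $\ell_j\ge\ell_0$ and $\delta_j>0$ such that

$$\Lambda(Z^{\ell_j}(x),\|x\|\xi)\le\eta \tag{3}$$

whenever $\|x\|\le1$, the blocks of $x$ have norm at most $M_j$, and the game has value at most $\delta_j$. This choice is valid for all $L\ge\ell_j$ and all alphabets. Second, choose $M_{j+1}>M_j$ such that $\ell_j^D/M_{j+1}^2\le\eta$.

Let $L=\max_j\ell_j$, and apply the fact with $\delta=\min_j\delta_j$. All these parameters, including the alphabet, are constants.

Given a game, consider the form $Z^{\ell_j}$ with $j$ uniformly random. Generate $S$ as the first $\ell_j$ players in a random permutation. The form is then determined by one of $O(|E|^{L^2})$ equally likely outcomes. Rescale the coordinates of the space of arrays so that its norm becomes the standard one. The outcomes are now represented by vectors of polynomial dimension and polynomially bounded norm. Let $u_1,\dots,u_N$ be rational vectors within distance $\eta$ of them.

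If the game has value 1, then (Y) follows from lemma 3.

Suppose that the value is at most $\delta$, and let $\|x\|\le1$. For each $j$, write $x=x'+x''+x'''$, where the three arrays keep the blocks with norm in $[0,M_j]$, in $(M_j,M_{j+1}]$ and in $(M_{j+1},\infty)$, respectively. We bound the three parts separately.

By (3), we have $\Pr(Z^{\ell_j}(x')>t+\eta)\le\Phi(-t)+\eta$ for all $t\ge0$.

The middle parts belonging to different indices $j$ have disjoint supports. Hence $\|x''\|^2\le\eta^3$ for all but at most $\eta^{-3}\le\eta J$ indices. When this inequality holds, (1) gives $\Pr(|Z^{\ell_j}(x'')|>\eta)\le\eta$.

Finally, $Z^{\ell_j}(x''')=0$ unless $|x_T|>M_{j+1}$ for some $T\subseteq S$. Since $\mathbb{E}\sum_{T\subseteq S}|x_T|^2\le\ell_j^D$, this happens with probability at most $\ell_j^D/M_{j+1}^2\le\eta$.

Adding these bounds and accounting for the rounding, we get $\Pr(u\cdot x>t+3\eta)\le\Phi(-t)+4\eta$. This proves (N). □

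**Theorem 2.** Fix $\alpha\in(0,1)$ and $0<\varepsilon<\alpha-\beta(\alpha)$. It is NP-hard to distinguish instances with $\max f^\circ\ge\alpha$ from instances with $\max f\le\beta(\alpha)+\varepsilon$. This holds even when all balls have the same radius and the same weight.

**Proof.** Choose $\alpha'\in(\alpha,1)$ and a rational $\theta$ such that

$$0<\theta<\theta':=\sqrt{(1-\alpha')/\alpha'}\qquad\text{and}\qquad\Phi(-\theta)<\beta(\alpha)+\varepsilon .$$

Let $X$ equal $\theta'$ with probability $\alpha'$, and $-1/\theta'$ otherwise. It has mean 0 and variance 1. Apply theorem 1 with a sufficiently small $\eta$.

Let $r=\lceil\max_i\|u_i\|\rceil+1$. Repeating all vectors equally often, we may assume that $N\ge(r^2+\theta^2+\eta)/\eta^3$. Add $N$ new coordinates, with unit vectors $e_1,\dots,e_N$. Take the balls of radius $r$ with centers $c_i=(u_i,s_ie_i)$, where the rational numbers $s_i\ge0$ satisfy

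$$\theta^2\le\|c_i\|^2-r^2\le\theta^2+\eta .$$

In case (Y), consider the point $y=(\theta x,0)$. We have

$$\|y-c_i\|^2-r^2\le2\theta^2+\eta-2\theta\,u_i\cdot x,$$

which is negative when $u_i\cdot x>\theta+\eta/(2\theta)$. For small $\eta$, this holds for a fraction at least $\alpha'-\eta\ge\alpha$ of the indices.

In case (N), let $y$ be any point lying in some closed ball. If $y\in B_i$, then $2c_i\cdot y\ge\|y\|^2+\theta^2$. Thus $y\ne0$ and $c_i\cdot y\ge\theta\|y\|$. Writing $y/\|y\|=(x,z)$, we obtain

$$u_i\cdot x+s_iz_i\ge\theta .$$

At most $(r^2+\theta^2+\eta)/\eta^2\le\eta N$ indices have $s_iz_i\ge\eta$. Every other ball containing $y$ has $u_i\cdot x>\theta-\eta$. Hence $f(y)\le\Phi(-\theta+2\eta)+2\eta$, which is at most $\beta(\alpha)+\varepsilon$ for small $\eta$. □

**Corollary 1.** Unless P = NP, neither MAX-CLOSED nor MAX-OPEN can be approximated within a constant factor in polynomial time, even for congruent balls of equal weight.

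**Proof.** The ratio $\beta(\alpha)/\alpha$ tends to 0 as $\alpha\to0$. □

**Remark 1.** The instances of theorem 2 arise in product positioning. Add one more coordinate $e_i'$ for each customer, and place an existing product at $c_i+re_i'$. Every customer is then at distance exactly $r$ from the nearest product, and the optimum is unchanged.

## 4. A concave relaxation

We now prepare the algorithm. Fix a rational $\gamma\in(0,1/2]$, and let $\eta=\gamma^4/16$. By adding coordinates in which all centers vanish, we may assume that $d$ is a perfect square and that $d\ge1/\eta$.

A *frame* is a pair $(a,\rho)$ with $a\in\mathbb{R}^d$ and $\rho>0$. It *fits* a point $x$ if

$$\rho\le\|x-a\|\le(1+\eta)\rho .$$

Given a frame, let $v_i=2\rho(c_i-a)$ and $b_i=\rho^2+\|a-c_i\|^2-r_i^2$. For every $z\in\mathbb{R}^d$,

$$\|a+\rho z-c_i\|^2-r_i^2=b_i-v_i\cdot z+\rho^2(\|z\|^2-1). \tag{4}$$

On the unit sphere of the frame, the ball $B_i$ thus becomes the half-space $v_i\cdot z\ge b_i$.

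We replace $z$ by a first moment $\mu$ and a symmetric second moment matrix $Y$, ranging over the compact convex set

$$K=\{(\mu,Y)\mid Y\succeq\mu\mu^T,\ \operatorname{tr}Y\le1+3\eta\}.$$

For $(\mu,Y)\in K$, let

$$\Sigma=Y-\mu\mu^T+\frac{\eta}{d}I,\qquad m_i=v_i\cdot\mu-b_i,\qquad\sigma_i^2=v_i^T\Sigma v_i .$$

Cantelli's bound for the $i$th half-space is

$$C_i(\mu,Y)=\min_{\lambda\ge0}\left[(1+\lambda m_i)^2+\lambda^2\sigma_i^2\right]=\begin{cases}1,&\text{if }m_i\ge0,\\ \sigma_i^2/(\sigma_i^2+m_i^2),&\text{if }m_i<0.\end{cases}$$

Both $m_i$ and $m_i^2+\sigma_i^2$ are affine in $(\mu,Y)$. Hence each $C_i$ is concave, and so is $C=\sum_iw_iC_i$.

Call $(\mu,Y)$ *flat* if $\|Y\|_F^2\le\eta$, where $\|\cdot\|_F$ is the Frobenius norm. Flat solutions can be rounded by a deterministic version of Gaussian rounding, in the tradition of Goemans and Williamson [13].

**Proposition 1.** Given a rational frame and a flat rational $(\mu,Y)\in K$, one can find in polynomial time a point $x$ with $f^\circ(x)\ge\beta(C(\mu,Y))-3\gamma$.

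**Proof.** Write $\Sigma=WW^T$ with $W$ rational. This can be done in polynomial time by symmetric Gaussian elimination, since binary expansion expresses a positive rational as a sum of polynomially many rational squares. For a constant $R$, replace each column of $W$ by $R^2$ copies of itself divided by $R$.

Let $g=W\zeta$, where $\zeta$ is a vector of $k$-wise independent uniform signs and $k\ge4$ is a constant. Such a vector has an explicit sample space of polynomial size [1]. Set $z=\mu+(1-\gamma)g$.

We first bound $\|z\|$. Flatness gives $\|\mu\|\le\eta^{1/4}=\gamma/2$ and $\|\Sigma\|_F\le2\sqrt\eta$. Moreover,

$$\mathbb{E}\|g\|^2\le1+4\eta,\qquad\operatorname{Var}\|g\|^2\le2\|\Sigma\|_F^2\le8\eta .$$

By Chebyshev's inequality, $\|g\|^2\le1+\gamma$ except with probability at most $8\eta/(\gamma-4\eta)^2\le\gamma$. When this bound holds,

$$\|z\|\le\gamma/2+(1-\gamma)(1+\gamma/2)<1 .$$

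Now suppose that $v_i\ne0$. The variable $v_i\cdot g/\sigma_i$ is a combination of signs whose coefficients have squares summing to 1 and absolute values at most $1/R$. Its first $k$ moments differ from those of $\xi$ by $O_k(R^{-2})$. By lemma 2, we can choose $k$ and then $R$, depending only on $\gamma$, so that its distribution function is within $\gamma$ of $\Phi$. Consequently,

$$\Pr(v_i\cdot z\ge b_i)\ge\Phi\left(\frac{m_i}{(1-\gamma)\sigma_i}\right)-\gamma\ge\Phi\left(\frac{m_i}{\sigma_i}\right)-2\gamma\ge\beta(C_i)-2\gamma .$$

The middle inequality uses $|t|\Phi'(t)\le1/4$. The resulting bound also holds when $v_i=0$, because the probability then equals $C_i\in\{0,1\}$.

By (4), the point $a+\rho z$ lies in the interior of $B_i$ with probability at least $\beta(C_i)-3\gamma$. Lemma 1 now gives

$$\mathbb{E}f^\circ(a+\rho z)\ge\sum_iw_i\beta(C_i)-3\gamma\ge\beta(C)-3\gamma .$$

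It suffices to return the best point of the sample space. □

To favor flat solutions, we consider the following concave program.

(**R**) Maximize $C(\mu,Y)-\|Y\|_F^2/\eta$ over $K$.

By *solving* (R), we mean finding a rational point of $K$ whose value is within $\eta^3$ of the optimum. The ellipsoid method does this in polynomial time [14, chapter 4]. Indeed, $K$ contains an explicit ball of inverse polynomial radius around $(0,I/(2d))$. For $v_i\ne0$, the minimizing $\lambda$ in the definition of $C_i$ is at most $1/(2\sigma_i)\le\sqrt{d/\eta}/(2\|v_i\|)$. Bounding $\lambda$ accordingly extends $C_i$ to a Lipschitz concave function on the whole space, which can be evaluated exactly. For $v_i=0$, the function $C_i$ is constant.

For the rest of this section, let $x^*$ maximize $f$, and let $\alpha=f(x^*)$. The next result shows that a solution of (R) either can be rounded or points toward $x^*$.

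**Proposition 2.** Suppose that the frame fits $x^*$. Let $y=(x^*-a)/\rho$, let $(\mu,Y)$ solve (R), and fix an orthonormal eigenbasis of $Y$. Then at least one of the following holds.

(i) $(\mu,Y)$ is flat and $C(\mu,Y)\ge\alpha-6\eta$.

(ii) Some vector $e$ of the basis, with eigenvalue above $\eta^2/4$, satisfies $\|y\pm(\eta/2)e\|^2\le(1-\eta^2/5)\|y\|^2$ for one of the two signs.

**Proof.** Since $1\le\|y\|\le1+\eta$, we have $(y,yy^T)\in K$. By (4), every closed ball containing $x^*$ has $v_i\cdot y\ge b_i$. Thus $C(y,yy^T)\ge\alpha$.

Compare $(\mu,Y)$ with the feasible point $(1-\eta^2)(\mu,Y)+\eta^2(y,yy^T)$. Using the concavity of $C$ and the bound $\|yy^T-Y\|_F^2\le3$, we get

$$\eta^3\ge\eta^2\big(\alpha-C(\mu,Y)\big)-2\eta\big(y^TYy-\|Y\|_F^2\big)-3\eta^3 .$$

Equivalently,

$$\alpha-C(\mu,Y)+\frac2\eta\|Y\|_F^2\le\frac2\eta\,y^TYy+4\eta .$$

If $y^TYy\le\eta^2$, the right-hand side is at most $6\eta$. Then $C(\mu,Y)\ge\alpha-6\eta$. Since $C\le1$, we also have $\|Y\|_F^2\le\eta(1+6\eta)/2\le\eta$. This is (i).

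Suppose that $y^TYy>\eta^2$. Eigenvalues not exceeding $\eta^2/4$ contribute at most $\eta^2/2$ to $y^TYy$. As $\operatorname{tr}Y\le2$, some basis vector $e$ with a larger eigenvalue has $|e\cdot y|\ge\eta/2$. For the appropriate sign,

$$\|y\pm(\eta/2)e\|^2\le\|y\|^2-\eta^2/4,$$

which implies (ii). □

It is never necessary to locate $x^*$ more precisely than an inverse polynomial fraction of a radius.

**Proposition 3.** Let $r$ be the smallest radius of a closed ball of the instance containing $x^*$, and suppose that $\|x^*-a\|\le\eta^2r/d$. In the frame $(a,\eta r/\sqrt d)$, the point $(0,I/d)\in K$ is flat and satisfies $C(0,I/d)\ge\alpha-6\eta$.

**Proof.** Flatness follows from $d\ge1/\eta$. Let $\rho=\eta r/\sqrt d$, and consider a closed ball $B_i$ containing $x^*$. If $b_i\le0$, then $C_i=1$. Otherwise, $\|a-c_i\|^2>r_i^2-\rho^2\ge r_i^2/4$, so that

$$\sigma_i\ge\frac{\|v_i\|}{\sqrt d}\ge\frac{\eta rr_i}{d}.$$

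On the other hand, $\|a-c_i\|\le r_i+\eta^2r/d$ gives

$$b_i\le\rho^2+\frac{3\eta^2rr_i}{d}\le\frac{4\eta^2rr_i}{d}.$$

Hence $C_i\ge1/(1+16\eta^2)\ge1-6\eta$. Summing over the balls containing $x^*$ proves the claim. □

## 5. A polynomial algorithm

The three propositions suggest a search through a tree of frames. Branching on large eigenvalues is reminiscent of the subspace enumeration of Arora et al. [2]. Here, the tree has bounded degree and logarithmic depth. Let $H=\lceil16\eta^{-2}\ln(d/\eta^2)\rceil$.

**Procedure 1** (to approximate MAX-OPEN and MAX-CLOSED):

**for** $i=1$ **to** $n$ **and for** every integer $h\ge0$ with $(1+\eta)^{-h}\ge\eta^2/(2d)$ **do**
  SEARCH$(c_i,\ r_i(1+\eta)^{-h},\ r_i,\ 0)$;
**return** a recorded point with the largest value of $f^\circ$.

SEARCH$(a,\rho,r,t)$:
  **begin**
    round $(0,I/d)$ in the frame $(a,\eta r/\sqrt d)$ by proposition 1, and record the point;
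    solve (R) in the frame $(a,\rho)$, obtaining $(\mu,Y)$;
    **if** $(\mu,Y)$ is flat **then** round it by proposition 1, and record the point;
    compute an orthonormal eigenbasis of $Y$;
    **if** $t<H$ **then**
      **for** each basis vector $e$ with eigenvalue above $\eta^2/4$, each sign, and each $\rho'\in\{\rho,\ \rho/(1+\eta)\}$ **do**
        SEARCH$(a\pm(\eta\rho/2)e,\ \rho',\ r,\ t+1)$
  **end**.

**Theorem 3.** For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm which, given weighted balls in $\mathbb{R}^d$ with $d$ part of the input, finds a point $x\in\mathbb{R}^d$ such that

$$f^\circ(x)\ge\beta(\max f)-\varepsilon .$$

**Proof.** Let $x^*$, $\alpha$ and $r$ be as in section 4, and let $B_i$ be a closed ball of radius $r$ containing $x^*$. We claim that Procedure 1 rounds some flat solution with $C\ge\alpha-6\eta$.

If $\|x^*-c_i\|\le\eta^2r/d$, this follows at once from proposition 3. Otherwise, one of the initial frames centered at $c_i$ fits $x^*$.

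Consider any call of depth $t<H$ whose frame fits $x^*$. If alternative (i) of proposition 2 holds, the claim is proved. If not, one of the new centers $a'$ satisfies

$$\|x^*-a'\|^2\le(1-\eta^2/8)\,\|x^*-a\|^2. \tag{5}$$

It also satisfies $\|x^*-a'\|\ge(1-\eta/2)\rho>\rho/(1+\eta)$. So one of the two frames centered at $a'$ fits $x^*$, and we can continue from it.

After $H$ such steps, (5) gives $\|x^*-a\|\le\eta^2r/d$, and proposition 3 applies. This proves the claim.

By proposition 1, the output satisfies $f^\circ(x)\ge\beta(\alpha-6\eta)-3\gamma$. Since $\beta$ is uniformly continuous, this is at least $\beta(\alpha)-\varepsilon$ for a value of $\gamma$ depending only on $\varepsilon$. Deleting the coordinates added in section 4 does not decrease $f^\circ$.

We turn to the running time. Since $\operatorname{tr}Y\le2$, at most $8/\eta^2$ eigenvalues exceed $\eta^2/4$. Each call thus makes at most $32/\eta^2$ further calls, and the total number of calls is

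$$n\,(d/\eta)^{O(\eta^{-2}\log(1/\eta))}.$$

The eigenvectors need not be exact. It suffices to use rational approximations to an orthonormal eigenbasis of a matrix close to $Y$, with errors inverse polynomial in $d/\eta$. The eigenvector estimates in the proof of proposition 2, inequality (5) and the choice of $\rho'$ all leave room for such errors. Every call then takes polynomial time. □

## 6. Discussion

Theorems 2 and 3 identify $\beta(\alpha)$ as the exact threshold for every $\alpha\in(0,1)$, up to an arbitrarily small additive constant. Since the algorithm allows arbitrary radii and weights, while the hard instances use neither, these features do not affect the threshold.

The assumption on the feasible region cannot be dropped. For a box that need not contain the centers, a variant of the reduction in [9, theorem 3] encodes the stable set problem. Orient the edges $E$ of a graph, and let $\chi_v\in\{0,\pm1\}^E$ be the signed incidence vector of vertex $v$. Take the box $[-1,1]^E$. For each $v$, take a closed ball with center $(|E|+1)\chi_v$ and with squared radius between $|E|^2\deg v+|E|$ and $|E|^2\deg v+2|E|$.

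A point of the box lying in this ball agrees in sign with $\chi_v$ on every edge at $v$. Conversely, the sum of the vectors $\chi_v$ over a stable set lies in the box and in all the corresponding balls. So the largest number of balls that can be hit is the stability number. It is NP-hard to distinguish graphs with a stable set on a fraction $1-1/\sqrt2-\varepsilon$ of the vertices from graphs with none on a fraction $\varepsilon$ [19]. Hence theorem 3 does not extend to arbitrary boxes unless P = NP.

Several questions remain. The exponent of our algorithm depends on $\varepsilon$, and we do not know whether this is necessary. The additive error also leaves open the best approximation ratio as a function of $n$ when $\alpha$ tends to zero. Finally, the instances of remark 1 have many existing products. It would be interesting to find the threshold when their number is fixed, and when each customer is described by an ellipsoid of its own shape.
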